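\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\def\E{\mathsf{E}}
\def\P{\mathsf{P}}
\newcommand{\vp}{{\mathbf p}}

\title{On the sharpness of ergodicity bounds for a constant retrial rate
queueing model with given mean intensities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
{\bf Abstract.} We study a Markovian queue with $c$ servers, a finite waiting
room and a retrial rate that does not depend on the orbit size. The intensities
are arbitrary functions of time with positive long-run means. If the means
overload the system, it is null ergodic, and constant intensities give the
smallest possible exponent. If the means satisfy the stability condition, we
prove a lower bound for the distance between state distributions, whose exponent
depends on the means only. Constant intensities attain this exponent for one
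server, and for any number of servers near the stability boundary. In
particular, with optimal weights both exponents found by Zeifman, Satin, Morozov,
Nekrasova and Gorshenin are exact, and no variation of the intensities with the
same means gives their model a higher rate of convergence.

\smallskip
{\bf Key words}: retrial queue; constant retrial rate; inhomogeneous Markov
chains; lower bounds; rate of convergence
}

\section{Introduction}

The system studied here is a station with $c$ servers and $K\ge c$ places in
total, together with an orbit of unlimited size. Primary customers arrive with
intensity $\lambda$, and each busy server works with intensity $\mu$. A customer
who finds all $K$ places taken moves to the orbit. A nonempty orbit tries to send
one customer back with intensity $\mu_0$. The term \emph{constant retrial rate}
means only that $\mu_0$ does not depend on the orbit size. All three intensities
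may depend on time.

The model goes back to Fayolle \cite{F86}. For constant intensities its
stability was studied in \cite{AGN,AM}. Zeifman, Satin, Morozov, Nekrasova and
Gorshenin \cite{Z} treated $c=K=1$ with constant intensities by the logarithmic
norm method. They proved null ergodicity for $\mu\mu_0<\lambda(\lambda+\mu_0)$ and
exponential ergodicity for $\mu\mu_0>\lambda(\lambda+\mu_0)$, with the respective
exponents
\begin{align}
\zeta^*&=\min\bigl(\lambda(1-ab)-\mu(b^{-1}-1),\
\lambda(1-b)-\mu_0(a^{-1}-1)\bigr),\label{zs}\\
\alpha^*&=\min\bigl(\lambda+\mu_0-\mu b^{-1},\
\lambda+\mu-\lambda(b+ab)-\mu_0a^{-1}\bigr).\label{as}
\end{align}
Here $a,b$ are weights, with $ab<1$ in (\ref{zs}) and $ab>1$ in (\ref{as}).
Upper bounds for two servers were obtained later in \cite{S18}.

There are two ways to try to improve these results. One is to look for larger
exponents. The other is to spend the same mean intensities unevenly in time, for
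example by making retrials when the server is likely to be free. For some other
queues the logarithmic norm gives bounds in terms of mean intensities
\cite{GZ,ZRSK}. Here it leads to time averages of minima such as (\ref{zs}) and
(\ref{as}), and the means do not determine these averages.

We assume that the intensities have positive long-run means, and define two
numbers $\zeta$ and $\alpha$ from these means. For $c=K=1$ they are the largest
values of (\ref{zs}) and (\ref{as}). The results are as follows.
\begin{itemize}
\item If the means overload the system, it is null ergodic with exponent at least
$\zeta$. For constant intensities the exponent is exactly $\zeta$. This holds for
all $c$ and $K$ (Theorem \ref{tnull}).
\item If the means satisfy the stability condition, the exponential rate of
convergence is at most $\alpha$, for all $c$ and $K$ (Theorem \ref{tlow}).
Constant intensities attain $\alpha$ if $c=1$, and for any $c$ under an explicit
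condition that holds near the stability boundary (Theorem \ref{tatt}).
\end{itemize}
Both results rest on a property of the number $L$ of customers lost by an
$M_t/M_t/c/K$ system. As a functional of the arrival intensity, $\log\E x^L$ is
convex for $x>1$ and concave for $0<x<1$ (Theorem \ref{tconv}).

Comparisons of variable and constant input go back to the conjectures of Ross
\cite{R78}. Rolski \cite{R81} proved the conjecture on the mean delay in a
single-server queue, and Heyman \cite{H82} showed that the conjecture on losses
fails in general. For one exponential server without waiting room, periodic input
does not increase the mean throughput, see \cite{SG} and also \cite{SAMS,K19}.
A similar statement for the ribosome flow model was proved recently in \cite{MM}.
These results concern mean values, whereas the exponents $\zeta$ and $\alpha$
depend on the generating function away from $x=1$. The use of Jensen's inequality
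to compare with constant input comes from this literature. Our proof of Theorem
\ref{tconv} was suggested by the concavity of the expected rank of a Poisson
sample in a matroid \cite{DRY}, and by the Hessian arguments for log-concave and
Lorentzian polynomials \cite{ALOV,BH}. It uses no result from those papers.

Section 2 constructs the process and an associated loss system. Section 3 defines
the exponents and proves the convexity theorem. Sections 4 and 5 deal with the
overloaded and the stable case.

\section{Description of the model}

Let $\nu(t)\in\{0,\dots,K\}$ be the number of customers at the station and $N(t)$
the orbit size. Put $d_i=\min(i,c)$. The chain $X(t)=(\nu(t),N(t))$ has the
transitions
$$
\begin{array}{lll}
(i,n)\to(i+1,n) & \text{with intensity }\lambda(t), & i<K,\\
(K,n)\to(K,n+1) & \text{with intensity }\lambda(t), & \\
(i,n)\to(i+1,n-1) & \text{with intensity }\mu_0(t), & i<K,\ n\ge1,\\
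(i,n)\to(i-1,n) & \text{with intensity }d_i\mu(t). &
\end{array}
$$
The intensities are nonrandom, nonnegative and locally integrable. In statements
about $t\to\infty$ we assume that the limits
\begin{equation}
(\bar\lambda,\bar\mu,\bar\mu_0)=\lim_{t\to\infty}\frac1t\int_0^t
\bigl(\lambda(u),\mu(u),\mu_0(u)\bigr)\,du \label{means}
\end{equation}
exist and are finite and positive. Periodicity is not required.

We build the chain from independent Poisson processes $A$, $R$ and
$\Pi_1,\dots,\Pi_c$. The process $A$ has intensity $\lambda(t)$ and gives the
arrivals. The process $R$ has intensity $\mu_0(t)$ and gives the retrial
attempts. Each $\Pi_j$ has intensity $\mu(t)$, and its points reduce $\nu$ by one
when $\nu\ge j$. In the coordinates $(n,m)$, where $m=n+i$, the three kinds of
points send $(n,m)$ to
\begin{equation}
\bigl(\max(n,m+1-K),\,m+1\bigr),\quad
\bigl(\max(n-1,m-K,0),\,m\bigr),\quad
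\bigl(n,\,m-{\bf 1}_{\{m-n\ge j\}}\bigr). \label{maps}
\end{equation}
Write $X\preceq X'$ if $n\le n'$ and $m\le m'$. All the maps (\ref{maps})
preserve this order. For the third map only the case $m=m'$ needs checking, and
then $m-n\ge m'-n'$. So two copies of the chain driven by the same Poisson
processes stay ordered. The empty state $(0,0)$ is the least state.

The associated \emph{loss system} is the same station fed by all points of $A$ and
$R$, with rejected customers discarded. Let $\hat\nu(t)$ be its state and $L(u,v)$
the number of customers it loses in $(u,v]$. Put
$$
Y(u,v)=L(u,v)-R(u,v),
$$
where $R(u,v)$ counts the points of $R$ in $(u,v]$. A subscript in $\P_i$ or
$\E_i$ gives the state of the loss system at the start of the interval.

Take $\hat\nu(0)=\nu(0)$. The pair $(\hat\nu(t),N(0)+Y(0,t))$ moves by the maps
(\ref{maps}) with the $0$ removed from the second maximum. Hence
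\begin{equation}
N(t)\ge N(0)+Y(0,t), \label{free}
\end{equation}
with equality up to the time $\tau=\inf\{t:N(t)=0\}$.

Finally, run two loss systems from different states with the same Poisson
processes. They stay ordered and their difference never grows. Only the larger one
can lose a customer whom the other accepts, and this reduces the difference by
one. Therefore
\begin{equation}
\text{a change of the initial state changes $L$ and $Y$ by at most $K$.}
\label{init}
\end{equation}

\section{Auxiliary notions and results}

We use the following standard \emph{positivity principle}. Let $y'\ge M(t)y$
componentwise, where the finite matrix $M(t)$ is continuous and has nonnegative
off-diagonal entries. If $y(0)$ is nonnegative (strictly positive), then so is
$y(t)$.

Fix $x>0$. For $\beta,\mu\ge0$ let the matrix $G(\beta,\mu)$ act on
$f=(f_0,\dots,f_K)^T$ by
\begin{equation}
(Gf)_i=\beta(f_{i+1}-f_i)+\mu d_i(f_{i-1}-f_i),\qquad f_{K+1}:=xf_K. \label{G}
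\end{equation}
This is the matrix of the backward Kolmogorov equation for
$$
F_i=\E_i\,x^{L(0,T)}
$$
in a loss system with arrival intensity $\beta(t)$. Let $U$ be the Cauchy matrix
of that equation over $[0,T]$. It is nonnegative and has row sums $F_i$. Its
spectral radius $r(U)$ lies between the smallest and the largest row sum, so
(\ref{init}) gives
\begin{equation}
|\log F_i-\log r(U)|\le K|\log x|. \label{rad}
\end{equation}

A rejected primary customer adds $1$ to $Y$, an accepted retrial adds $-1$, and
other events leave $Y$ unchanged. Hence the backward equation for $\E_ix^Y$ has
the matrix
\begin{equation}
H(x)=G(\lambda+\mu_0/x,\ \mu)+\mu_0(x^{-1}-1)I. \label{H}
\end{equation}
Let $s(x)$ be the largest real eigenvalue of $H(x)$. It is continuous in
$(x,\lambda,\mu,\mu_0)$. For constant intensities, (\ref{rad}) and (\ref{H}) give
\begin{equation}
\bigl|\log\E_i\,x^{Y(0,t)}-ts(x)\bigr|\le K|\log x|. \label{hom}
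\end{equation}

Let $\lambda,\mu,\mu_0$ be positive numbers. Then $H(x)$ is irreducible, so
$s(e^\theta)$ is analytic in $\theta$. It is convex by (\ref{hom}). It tends to
infinity as $x\to\infty$ because of the last diagonal entry of $H$, and as $x\to0$
because of the upper left $2\times2$ block. Thus $s$ has a unique minimum point
$x_*$. Moreover,
$$
s(1)=0,\qquad s'(1)=\lambda B-\mu_0(1-B),
$$
where $B$ is the stationary loss probability of the $M/M/c/K$ system with arrival
rate $\lambda+\mu_0$ and service rate $\mu$. We call the triple
$(\lambda,\mu,\mu_0)$ \emph{overloaded} if $s'(1)>0$ and \emph{stable} if
$s'(1)<0$. The latter is the stability condition of \cite{AM}. Put
\begin{equation}
\zeta=-\min_{0<x\le1}s(x),\qquad \alpha=-\min_{x\ge1}s(x). \label{exps}
\end{equation}
For an overloaded triple, $x_*<1$ and $\zeta=-s(x_*)>0$. For a stable triple,
$x_*>1$ and $\alpha=-s(x_*)>0$. When the intensities vary, $s,x_*,\zeta,\alpha$
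always refer to the means (\ref{means}). We write $s_{\mathcal I}(x)$ for the
eigenvalue computed from the averages of the intensities over an interval
$\mathcal I$.

For $c=K=1$ the sign of $s'(1)$ is that of $\lambda(\lambda+\mu_0)-\mu\mu_0$, and
$$
H(x)=\begin{pmatrix}-\lambda-\mu_0&\lambda+\mu_0/x\\
\mu&\lambda(x-1)-\mu\end{pmatrix},
$$
$$
2s(x)=\lambda(x-2)-\mu-\mu_0+\sqrt{(\lambda x+\mu_0-\mu)^2+4\mu(\lambda+\mu_0/x)}.
$$
Put $x=ab$. Then (\ref{zs}) equals $-\max_i(Hh)_i/h_i$ for the column
$h=(1,b)^T$, and (\ref{as}) equals $-\max_i(vH)_i/v_i$ for the row $v=(b,1)$. By
the Collatz--Wielandt formula, for fixed $x$ each has maximum $-s(x)$ over $b$. So
$\zeta$ and $\alpha$ are the best values of $\zeta^*$ and $\alpha^*$. For example,
$(\lambda,\mu,\mu_0)=(8,9,2)$ gives $x_*=1/2$ and $\zeta=1$, while $(2,9,8)$ gives
$x_*=2$ and $\alpha=1$.

\bigskip

We now study how $F_i$ depends on the function $\beta$. Let $x\ne1$ and
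$\sigma=\operatorname{sign}(x-1)$. Let $\beta=(1-z)\beta_0+z\beta_1$ with
$\beta_0,\beta_1\ge0$ and $0<z<1$, and write $\partial=\partial/\partial z$. Our
aim is to show that $\sigma\log F_i$ is convex in $z$.

The matrix $U$ depends continuously on $\beta,\mu\in L^1[0,T]$, so we may take
$\beta_0,\beta_1,\mu$ continuous. Reverse time and consider the problem
\begin{equation}
f'=G(\beta,\mu)f,\qquad f_i(0)=x^{\delta i^2}\quad(0\le i\le K), \label{ode}
\end{equation}
where $0<\delta<1/(2K)$. Its solution is positive, and $f_i(T)\to F_i$ as
$\delta\to0$. So it suffices to prove $\sigma\,\partial^2\log f_i\ge0$. Extend $f$
by $f_{K+j}=x^jf_K$ for $j\ge1$. Put $e_i=d_{i+1}-d_i$, so that
$e_0\ge\dots\ge e_{K-1}\ge0$.

\smallskip
\emph{Step 1: the ratios are monotone.} Put $\rho_i=f_{i+1}/f_i$ for $i\ge0$,
$\rho_{-1}=1$, and $g_i=\rho_{i+1}-\rho_i$. Then $\rho_K=x$ and $g_K=0$. From
(\ref{ode}),
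$$
\rho_i'=\beta\rho_ig_i-\mu e_i(\rho_i-1)-\mu d_i\,g_{i-1}/\rho_{i-1},
\qquad 0\le i<K,
$$
and $\rho_{-1}'=\rho_K'=0$. Subtract neighbouring equations, and use
$\rho_i-1=g_{-1}+\dots+g_{i-1}$ together with
$$
e_i(\rho_i-1)-e_{i+1}(\rho_{i+1}-1)=(e_i-e_{i+1})(\rho_i-1)-e_{i+1}g_i .
$$
This gives a linear system for $(g_{-1},\dots,g_{K-1})$ with continuous
coefficients, nonnegative off the diagonal. At time $0$ we have
$\rho_i=x^{\delta(2i+1)}$ for $0\le i<K$, so $\sigma g_i>0$ for $-1\le i<K$. By
the positivity principle, at all times
\begin{equation}
\sigma g_i>0\quad(-1\le i<K),\qquad\text{and hence}\qquad
\sigma(f_{i+1}-f_i)>0\quad(i\ge0). \label{mono}
\end{equation}

\smallskip
\emph{Step 2: a family of quadratic expressions.} Let $S$ be the shift,
$Sf_i=f_{i+1}$. Consider the operators
$$
D=\partial+\eta+\xi S,
$$
where $\eta,\xi$ do not depend on $z$. These operators commute. All expressions
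below are evaluated at one fixed value of $z$.

For $i<K$ we have $f_if_{i+2}-f_{i+1}^2=f_if_{i+1}g_i\ne0$. So at each time there
is a unique $D_i=\partial+\eta_i+\xi_iS$ with
\begin{equation}
D_if_i=D_if_{i+1}=0. \label{stat}
\end{equation}
For $i=K$ take $\xi_K=0$ and $\eta_K=-\partial f_K/f_K$. Then (\ref{stat}) holds
again. Put
$$
y_i=\sigma D_i^2f_i,\qquad 0\le i\le K .
$$
We claim that for any $D$ and $0\le j\le K$,
\begin{equation}
\sigma D^2f_j\ge y_j\quad\text{whenever}\quad Df_j=0\ \text{ or }\ Df_{j+1}=0.
\label{nb}
\end{equation}
Indeed, write $D=D_j+W$ with $W=p+qS$. By (\ref{stat}),
$D^2f_j=D_j^2f_j+W^2f_j$. If $Df_j=0$, then $Wf_j=0$, so $p=-q\rho_j$ and
$W^2f_j=q^2f_{j+1}g_j$. If $Df_{j+1}=0$, then $p=-q\rho_{j+1}$ and
$W^2f_j=q^2\rho_{j+1}f_jg_j$. In both cases $\sigma W^2f_j\ge0$, by (\ref{mono})
and $g_K=0$.

\smallskip
\emph{Step 3: a differential inequality.} The derivative of $D_i^2f_i$ in time
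equals $D_i^2f_i'+2\eta_i'D_if_i+2\xi_i'D_if_{i+1}$. So
$y_i'=\sigma D_i^2f_i'$ by (\ref{stat}). For $0\le j\le K+1$ we have
$$
f_j'=\beta(f_{j+1}-f_j)+\mu\varphi_j,
$$
where $\varphi_j=d_j(f_{j-1}-f_j)$ for $j\le K$ and $\varphi_{K+1}=x\varphi_K$.

Since $\beta$ is affine in $z$, the first term contributes to $D_i^2f_i'$ the
amount
$$
\beta(D_i^2f_{i+1}-D_i^2f_i)+2(\partial\beta)(D_if_{i+1}-D_if_i).
$$
The last bracket is zero. For $i<K$, (\ref{nb}) gives
$\sigma D_i^2f_{i+1}\ge y_{i+1}$. For $i=K$ we have
$\sigma D_K^2f_{K+1}=xy_K$.

For the second term let $i<K$, and define $\kappa_i$ by
$$
\varphi_{i+2}=(d_i+2e_i)(f_{i+1}-f_{i+2})+\kappa_i .
$$
Explicitly,
\begin{align*}
\kappa_i&=(e_i-e_{i+1})(f_{i+2}-f_{i+1}),\qquad i\le K-2,\\
\kappa_{K-1}&=d_Kf_{K-1}g_{K-1}+e_{K-1}(x-1)f_K .
\end{align*}
Thus $\sigma\kappa_i\ge0$ by (\ref{mono}). Expanding the square and using
$d_{i+1}=d_i+e_i$, we get
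$$
D_i^2\varphi_i=d_i(D_i^2f_{i-1}-D_i^2f_i)
+2\xi_ie_i(D_if_i-D_if_{i+1})+\xi_i^2\kappa_i .
$$
The middle term is zero. For $i=K$ only the first term is present, because
$\xi_K=0$. For $i=0$ the first term is absent, because $d_0=0$. For $i\ge1$,
(\ref{nb}) with $j=i-1$ gives $\sigma D_i^2f_{i-1}\ge y_{i-1}$. Altogether,
$$
y'\ge G(\beta,\mu)\,y .
$$
The initial vector in (\ref{ode}) does not depend on $z$, so $y(0)=0$. Hence
$y\ge0$ at all times.

Now apply (\ref{nb}) with $j=i$, $\xi=0$ and $\eta=-\partial f_i/f_i$. In this case
$D^2f_i=f_i\,\partial^2\log f_i$, so $\sigma\,\partial^2\log f_i\ge0$. We have
proved the following.

\begin{theorem}\label{tconv}
Fix $K\ge c\ge1$, $T>0$, an initial state $i$, and a nonnegative service intensity
$\mu\in L^1[0,T]$. On the set of nonnegative arrival intensities
$\beta\in L^1[0,T]$, the functional $\beta\mapsto\log\E_i\,x^{L(0,T)}$ is convex
if $x\ge1$ and concave if $0<x\le1$.
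\end{theorem}

Next we compare with constant intensities. Let $\beta_T,\mu_T$ be the averages of
$\beta,\mu$ over $[0,T]$. We claim that
\begin{equation}
\sigma\log r(U)\ge\sigma\log r\bigl(e^{TG(\beta_T,\mu_T)}\bigr). \label{jen}
\end{equation}
Both sides are continuous in $L^1$. So we may assume that $\beta,\mu$ are
continuous and $T$-periodic, with $\mu>0$. Taking $\int_0^t\mu$ as the new time
changes neither side, so we may also assume $\mu\equiv1$.

Put $\Phi(\beta)=\sigma\log r(U)$. By (\ref{rad}) applied on $[0,nT]$,
$$
\Phi(\beta)=\lim_{n\to\infty}\frac{\sigma}{n}\log\E_0\,x^{L(0,nT)} .
$$
Hence $\Phi$ is convex by Theorem \ref{tconv}. It is invariant under time shifts
of $\beta$, because $r(U_1U_2)=r(U_2U_1)$. Therefore
$$
\Phi(\beta)\ge\Phi\Bigl(\frac1k\sum_{j=1}^k\beta(\cdot+jT/k)\Bigr).
$$
As $k\to\infty$, the argument on the right tends uniformly to $\beta_T$. This
proves (\ref{jen}). Now take $\beta=\lambda+\mu_0/x$, and combine (\ref{rad}),
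(\ref{H}) and (\ref{jen}).

\begin{theorem}\label{tcomp}
For any nonnegative locally integrable intensities, any interval
$\mathcal I=[u,v]$ and any $i$,
\begin{align}
\E_i\,x^{Y(u,v)}&\le x^{-K}e^{(v-u)s_{\mathcal I}(x)},\qquad 0<x\le1,\label{up}\\
\E_i\,x^{Y(u,v)}&\ge x^{-K}e^{(v-u)s_{\mathcal I}(x)},\qquad x\ge1.\label{low}
\end{align}
\end{theorem}

\section{Null ergodicity}

As in \cite{Z}, null ergodicity means that the probability of every state tends to
zero, whatever the initial distribution. Let $N(0)=k$ and $0<x\le1$. By
(\ref{free}), Markov's inequality and (\ref{up}),
\begin{equation}
\P(N(t)\le n)\le x^{k-n}\,\E\,x^{Y(0,t)}\le x^{k-n-K}e^{t\,s_{[0,t]}(x)}.
\label{nullb}
\end{equation}
If the mean triple is overloaded, we take $x=x_*$ and note that
$s_{[0,t]}(x_*)\to-\zeta<0$.

Let us show that $\zeta$ cannot be increased. Suppose the intensities are
constant, positive and overloaded. Then $X$ is irreducible. By Kingman's theorem
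\cite{K63}, an irreducible chain has a number $\gamma\ge0$ such that
$t^{-1}\log p_{\omega\omega'}(t)\to-\gamma$ for all states $\omega,\omega'$, and
$p_{\omega\omega}(t)\le e^{-\gamma t}$ for all $\omega$ and $t$. Put
$$
q(t)=\P_0\bigl(\hat\nu(t)=0,\ Y(0,t)=0\bigr).
$$
Starting from $\omega=(0,k)$, the orbit cannot empty by time $t$ if $R(0,t)<k$. So
$p_{\omega\omega}(t)\ge q(t)-\P(R(0,t)\ge k)$. Letting $k\to\infty$ gives
$q(t)\le e^{-\gamma t}$.

Let $h$ be a positive right eigenvector of $H(x_*)$. The function
$(i,y)\mapsto x_*^yh_i$ is an eigenfunction of the generator of $(\hat\nu,Y)$ with
eigenvalue $-\zeta$. Under the corresponding Doob transform the return probability
is $e^{\zeta t}q(t)$. The transformed chain is still invariant under translations
of $Y$, and the mean drift of $Y$ is $x_*s'(x_*)=0$. So the values of $Y$ at
successive returns of $\hat\nu$ to $0$ form an integer random walk with mean zero.
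Such a walk is recurrent, whence $\int_0^\infty e^{\zeta t}q(t)\,dt=\infty$. This
forces $\gamma\le\zeta$. Since $\P(N(t)\le n)\ge\P(X(t)=(0,0))$, we arrive at the
following theorem.

\begin{theorem}\label{tnull}
Let $K\ge c\ge1$. Suppose that the means (\ref{means}) exist, are positive and
form an overloaded triple. Then $X(t)$ is null ergodic. For every initial state
and every $n\ge0$, the bound (\ref{nullb}) holds and
$$
\limsup_{t\to\infty}\frac1t\log\P(N(t)\le n)\le-\zeta<0 .
$$
For constant intensities the limit exists and equals $-\zeta$.
\end{theorem}

\section{Exponential ergodicity}

In this section the means (\ref{means}) form a stable triple. We show that the
orbit stays nonempty up to time $t$ with probability at least $e^{-\alpha t-o(t)}$,
and that the initial state is not forgotten on this event.

\smallskip
\emph{Step 1: one long interval.} Consider intervals $\mathcal I$ of length
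$\ell\to\infty$ over which the averages of the intensities tend to (\ref{means}).
We claim that for each $\delta>0$,
\begin{equation}
\min_i\P_i\bigl(Y(\mathcal I)\ge-\delta\ell\bigr)\ge e^{-\alpha\ell-o(\ell)}.
\label{win}
\end{equation}
Choose $\theta_1>0$ with $s(e^{\theta_1})>0$, and fix a large number $M$. Cut
$\mathcal I$ into $J$ blocks, on each of which the integral of $\lambda+\mu_0$ is
at most $M$. For large $\ell$ we can do this with $J\le C\ell/M$, where
$C=\bar\lambda+\bar\mu_0+1$. On each block compute $Y$ for the loss system
restarted from the empty state, and let $Z$ be the sum of these values. The
summands are independent, and $|Y(\mathcal I)-Z|\le KJ$ by (\ref{init}). Thus
(\ref{low}) gives
\begin{equation}
\psi(\theta):=\log\E e^{\theta Z}\ge\ell s_{\mathcal I}(e^\theta)-\theta_1K(J+1),
\qquad0\le\theta\le\theta_1. \label{psi}
\end{equation}
Here $s_{\mathcal I}(e^\theta)\to s(e^\theta)$ uniformly on $[0,\theta_1]$. For
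large $M$ and $\ell$ we therefore have $\psi(\theta_1)>0=\psi(0)$. So a minimum
point $\theta$ of $\psi$ on $[0,\theta_1]$ satisfies $\psi'(\theta)\ge0$ and
$\theta\psi'(\theta)=0$.

Change the measure by the density $e^{\theta Z-\psi(\theta)}$. The summands remain
independent, and $Z$ has mean $\psi'(\theta)$. Each summand is bounded in modulus
by the number of points of $A$ and $R$ in its block. So its new second moment is
at most $M_1=e^M\E(\chi^2e^{\theta_1\chi})$, where $\chi$ is Poisson with mean $M$.
Put $\Delta=\sqrt{2M_1J}$, which is $O(\sqrt\ell)$ for fixed $M$. By Chebyshev's
inequality, the event $|Z-\psi'(\theta)|\le\Delta$ has new probability at least
$1/2$. On this event $Z\ge-\Delta$ and $\theta Z\le\theta_1\Delta$. Returning to
the original measure and using (\ref{psi}), we find
$$
\P_i\bigl(Y(\mathcal I)\ge-\Delta-KJ\bigr)\ge\tfrac12e^{\psi(\theta)-\theta_1\Delta}
\ge\exp\bigl(-\alpha\ell-\theta_1KC\ell/M-o(\ell)\bigr).
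$$
If $M>KC/\delta$, then $\Delta+KJ\le\delta\ell$ for large $\ell$. Since $M$ can be
arbitrarily large, (\ref{win}) follows.

\smallskip
\emph{Step 2: the orbit stays nonempty.} Let $N(0)\ge1$. Fix $0<\varepsilon<1$ and
put $\delta=\varepsilon\bar\lambda/3$. Consider the event that $[0,\varepsilon t]$
contains at least $2\delta t+K$ points of $A$ and no points of
$R,\Pi_1,\dots,\Pi_c$. Its probability is
$\exp(-\varepsilon(\bar\mu_0+c\bar\mu)t+o(t))$. On this event the orbit does not
decrease on $[0,\varepsilon t]$, and $N(\varepsilon t)\ge1+2\delta t$.

Cut $[\varepsilon t,t]$ into a fixed number $m$ of intervals of equal length
$\ell$. By (\ref{means}), Step 1 applies to each of them as $t\to\infty$. Call
such an interval $\mathcal I$ \emph{good} if $Y(\mathcal I)\ge-\delta\ell$ and
$R(\mathcal I)\le\delta t$. If all $m$ intervals are good, then
$Y(\varepsilon t,u)\ge-2\delta t$ for all $u\in[\varepsilon t,t]$. Together with
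the preceding event this implies $\tau>t$.

If $m$ is chosen large enough, the Poisson tail bound gives, for all large $t$,
$$
\P(R(\mathcal I)>\delta t)\le\Bigl(\frac{2e\bar\mu_0}{\delta m}\Bigr)^{\delta t}
\le e^{-(\alpha+1)t}.
$$
By (\ref{win}), each interval is then good with conditional probability at least
$e^{-\alpha\ell-o(t)}$, whatever the past. Multiplying these bounds and letting
$\varepsilon\to0$, we get
\begin{equation}
\liminf_{t\to\infty}\frac1t\log\P(\tau>t)\ge-\alpha. \label{tau}
\end{equation}
For constant intensities this is exact. Indeed, if $N(0)=k$, then by (\ref{hom})
$$
\P(\tau>t)\le\P(Y(0,t)>-k)\le x_*^{k+K}e^{-\alpha t}.
$$

\smallskip
\emph{Step 3: the distance between distributions.} Let $X$ start from $(0,0)$ and
$X^*$ from $(i,k)$ with $k\ge1$, using the same Poisson processes. Let $\vp(t)$ and
$\vp^*(t)$ be their distributions, and let $\|\cdot\|$ be the $l_1$-norm. We always
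have $N^*(t)\ge N(t)$.

Before the time $\tau^*$ at which $N^*$ vanishes, the pair $(\nu^*,N^*-1)$
coincides with the chain started from $(i,k-1)$. That chain also dominates $X$.
Hence $N^*(t)\ge N(t)+1$ on $\{\tau^*>t\}$. Since $N^*(t)\le k+A(0,t)$,
\begin{align*}
t^2\|\vp^*(t)-\vp(t)\|&\ge\E\min(N^*(t),t^2)-\E\min(N(t),t^2)\\
&\ge\P(\tau^*>t)-\P(k+A(0,t)>t^2).
\end{align*}
The last probability is at most $e^{-t^2+O(t)}$. Now (\ref{tau}) gives the lower
bound we were seeking.

\begin{theorem}\label{tlow}
Let $K\ge c\ge1$. Suppose that the means (\ref{means}) exist, are positive and
form a stable triple. Let $\vp(t)$ be the distribution of the chain started
empty, and $\vp^*(t)$ that of the chain started from any state with a nonempty
orbit. Then
$$
\liminf_{t\to\infty}\frac1t\log\|\vp^*(t)-\vp(t)\|\ge-\alpha .
$$
The time needed to empty a nonempty orbit satisfies (\ref{tau}), and for constant
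intensities (\ref{tau}) is an equality.
\end{theorem}

It remains to see when constant intensities attain the first of these bounds. Let
the intensities be constant, put $x=x_*>1$, and assume that
\begin{equation}
\alpha+\lambda(x_*-1)<\mu. \label{cond}
\end{equation}
For $c=1$ this is always true, because $s(x)=-\alpha$ strictly exceeds the last
diagonal entry $\lambda(x-1)-\mu$ of $H(x)$. For any $c$ it is true for all stable
triples close enough to a given positive triple with $s'(1)=0$, because there
$x_*\to1$ and $\alpha\to0$.

Put $\beta=\lambda+\mu_0/x$, and let $h$ be a positive right eigenvector of $H(x)$,
with $h_{K+1}=xh_K$. Then $G(\beta,\mu)h=\gamma_0h$, where
$\gamma_0=\mu_0(1-x^{-1})-\alpha$. The row sums of $G$ are nonnegative and the last
one is positive, so $\gamma_0>0$. Condition (\ref{cond}) reads
$\beta+\gamma_0+\mu>\beta x$. Put
$$
u_i=h_{i+1}-h_i,\qquad w_i=xh_i-h_{i+1},\qquad 0\le i\le K .
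$$
From $\beta u_i=\gamma_0h_i+\mu d_iu_{i-1}$ we get $u_i>0$. For $i<c$, subtracting
neighbouring equations gives
$$
\beta u_{i+1}=(\beta+\gamma_0+\mu)u_i+\mu d_i(u_i-u_{i-1}).
$$
By induction $u_{i+1}>xu_i$ for $i<c$, which means that $w_0>\dots>w_c$. For
$c\le i<K$ the eigenvector equations give
$$
c\mu(w_{i-1}-w_i)=\gamma_0w_i+\beta(w_i-w_{i+1}).
$$
We have $w_K=0$. If $w_{K-1}\le0$, downward induction would give $w_{c-1}\le w_c$,
which is false. So $w_{K-1}>0$, and the same induction yields
\begin{equation}
w_0>w_1>\dots>w_K=0. \label{w}
\end{equation}

Let $V(i,n)=x^nh_i$. Any two distinct ordered states are joined by steps
$(i,n)\to(i+1,n)$ and $(i+1,n)\to(i,n+1)$. These steps increase $V$ by $x^nu_i$ and
$x^nw_i$. Hence $V$ increases by at least $v_0=\min_{i<K}\min(u_i,w_i)>0$. If $Q$
is the generator of $X$, then
$$
QV(i,n)=-\alpha V(i,n)+\frac{\mu_0}{x}\,w_i\,{\bf 1}_{\{n=0\}} .
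$$
By (\ref{w}), the last term is nonincreasing with respect to $\preceq$.

Let $X$ start empty and $X^*$ from any state, so that $X\preceq X^*$. The function
$\phi(t)=\E[V(X^*(t))-V(X(t))]$ then satisfies $\phi'\le-\alpha\phi$. Dynkin's
formula applies here because $N^*(t)\le N^*(0)+A(0,t)$. Finally,
$\|\vp^*(t)-\vp(t)\|\le2\P(X^*(t)\ne X(t))\le2\phi(t)/v_0$. This proves our last
theorem.

\begin{theorem}\label{tatt}
Let the intensities be constant, positive and stable, and let (\ref{cond}) hold,
as it always does for $c=1$. If $\vp(t)$ starts from $(0,0)$ and $\vp^*(t)$ from
$(i,k)$, then
$$
\|\vp^*(t)-\vp(t)\|\le\frac{2}{v_0}\,\bigl(x_*^kh_i-h_0\bigr)\,e^{-\alpha t},
\qquad t\ge0 .
$$
Thus, under (\ref{cond}), $\alpha$ is the exact exponential rate of convergence,
and it is the largest rate among all intensities with the same means.
\end{theorem}

\begin{remark}
For $c=K=1$ the exponent in the upper bound of Theorem \ref{tatt} is that of
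\cite[Theorem 2]{Z} with optimal weights. When $c\ge2$ and (\ref{cond}) fails,
Theorem \ref{tlow} still holds, but we do not claim that its first bound is
attained. Whether constant intensities are fastest in that range is left open.
\end{remark}

\begin{remark}
Stability of the means does not imply ergodicity, so Theorem \ref{tlow} has no
converse in terms of means. Take any positive means and a period
$T>K/\bar\lambda$. Let $(\lambda,\mu,\mu_0)$ equal $(2\bar\lambda,0,2\bar\mu_0)$ on
the first half of each period and $(0,2\bar\mu,0)$ on the second half. At most $K$
customers are served per period, while on average $\bar\lambda T>K$ arrive. Hence
$N(t)\to\infty$ almost surely. So the null ergodicity theorem of \cite{Z} remains
true for mean intensities with no loss in the exponent, whereas the exponential
ergodicity theorem gives the best rate that those means allow.
\end{remark}

\begin{thebibliography}{99}

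\bibitem{ALOV} N. Anari, K. Liu, S. Oveis Gharan, C. Vinzant, Log-concave
polynomials III: Mason's ultra-log-concavity conjecture for independent sets of
matroids, arXiv:1811.01600.

\bibitem{AGN} J.R. Artalejo, A. G\'omez-Corral, M.F. Neuts, Analysis of
multiserver queues with constant retrial rate, European J. Oper. Res. 135 (2001)
569--581.

\bibitem{AM} K. Avrachenkov, E. Morozov, Stability analysis of GI/G/c/K retrial
queue with constant retrial rate, arXiv:1007.1548.

\bibitem{BH} P. Br\"and\'en, J. Huh, Lorentzian polynomials, Ann. of Math. 192
(2020) 821--891.

\bibitem{DRY} S. Dughmi, T. Roughgarden, Q. Yan, From convex optimization to
randomized mechanisms: toward optimal combinatorial auctions, Proc. 43rd ACM
Symposium on Theory of Computing, 2011.

\bibitem{F86} G. Fayolle, A simple telephone exchange with delayed feedbacks, in:
Teletraffic Analysis and Computer Performance Evaluation, North-Holland, 1986.

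\bibitem{GZ} B.L. Granovsky, A.I. Zeifman, Nonstationary queues: estimation of the
rates of convergence, arXiv:math/0311142.

\bibitem{H82} D.P. Heyman, On Ross's conjectures about queues with non-stationary
Poisson arrivals, J. Appl. Probab. 19 (1982) 245--249.

\bibitem{K19} G. Katriel, Optimality of constant inflow for a linear system with a
bottleneck entrance, arXiv:1912.05496.

\bibitem{K63} J.F.C. Kingman, The exponential decay of Markov transition
probabilities, Proc. London Math. Soc. (3) 13 (1963) 337--358.

\bibitem{MM} R. Massas, M. Margaliot, On the cost of entrainment in protein
translation, arXiv:2607.25435.

\bibitem{R81} T. Rolski, Queues with non-stationary input stream: Ross's
conjecture, Adv. Appl. Probab. 13 (1981) 603--618.

\bibitem{R78} S.M. Ross, Average delay in queues with non-stationary Poisson
arrivals, J. Appl. Probab. 15 (1978) 602--609.

\bibitem{SAMS} M. Sadeghi, M.A. Al-Radhawi, M. Margaliot, E.D. Sontag, No
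switching policy is optimal for a positive linear system with a bottleneck
entrance, arXiv:1905.08872.

\bibitem{S18} Ya. Satin, E. Morozov, R. Nekrasova, A. Zeifman et al., Upper bounds
on the rate of convergence for constant retrial rate queueing model with two
servers, Statistical Papers 59 (2018) 1271--1282.

\bibitem{SG} A. Svoronos, L. Green, A convexity result for single-server
exponential loss systems with non-stationary arrivals, J. Appl. Probab. 25 (1988)
224--227.

\bibitem{ZRSK} A. Zeifman, R. Razumchik, Y. Satin, I. Kovalev, Ergodicity bounds
for the Markovian queue with time-varying transition intensities, batch arrivals
and one queue skipping policy, arXiv:2007.15833.

\bibitem{Z} A.I. Zeifman, Ya. Satin, E. Morozov, R. Nekrasova, A. Gorshenin, On
the ergodicity bounds for a constant retrial rate queueing model,
arXiv:1506.01468.

\end{thebibliography}

\end{document}
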